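\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\eps}{\varepsilon}

\title{Continuous-time Mean-Variance Portfolio Selection with an Unknown Factor Model:\\
Exact Long-Horizon Frontiers and the Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a bond and $m$ stocks whose drifts are affine in $n$ stationary Gaussian factors. All parameters of the drifts and of the factors are drawn from a prior, and mean and variance are computed ex ante. The prior has a continuous density with compact support among the stable models. The density is positive at some model with no risk premium, uncorrelated factor and return shocks, and real mean-reversion rates. Let $N=m(n+1)$. As the horizon $T$ grows, the best squared Sharpe ratio is shown to be asymptotic to an explicit constant times $T^{N/2}$ if the factors are observed, and to an explicit constant times $T^{N/2}/(\log T)^n$ if only prices are observed. Revealing the parameters to the agent multiplies it asymptotically by exactly $2^N$ in the first case, and by a larger finite constant in the second. Observing a single factor already restores the order $T^{N/2}$. Closed-form policies that do not use the prior attain the exact asymptotics with observed factors, and the optimal order with prices alone.
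\end{abstract}

\section{Introduction}

The mean-variance rule of Markowitz \cite{Mar} asks for the least variance of terminal wealth that is compatible with a given mean. In continuous time, Zhou and Li \cite{ZL} solved this problem by linear-quadratic control. The efficient frontier is a half-line whose slope is the best Sharpe ratio. For a known constant market price of risk $a$, the squared slope at horizon $T$ is $e^{|a|^2T}-1$. Random coefficients are treated in \cite{LZ}, and partial information in \cite{XZ}.

Bielecki and Pliska \cite{BP} proposed to model mean returns as affine functions of Gaussian economic factors. Pang, Ni, Li and Yiu \cite{PNLY} studied the mean-variance problem in that model for an agent who sees prices but not factors. They estimate the factors by a Kalman filter, which requires the loadings, the mean-reversion matrix and the factor volatilities. An agent who cannot see the factors is unlikely to know these quantities. This raises two questions. What frontier is available when the factor model itself is unknown? And which matters more, seeing the factors or knowing the parameters?

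The closest earlier works put a prior on a \emph{constant} drift. The mean-variance problem is solved in that setting in \cite{DNP,XXZ,BM}, and the value of information about a constant drift is studied in \cite{PZ}. For utility maximization, \cite{Xia} considers learning about an observed predictor, and \cite{EL} considers latent factors with known parameters. The general theory of \cite{XZ} expresses the frontier through the filter of the drift. With unknown factor dynamics this is no longer a Kalman filter, and to our knowledge the size of the frontier has not been determined.

This paper answers both questions for long horizons, with any fixed numbers $m$ of stocks and $n$ of factors. We assume that the factors are stationary and that the prior has a continuous, compactly supported density on the stable models. The density must be positive at a suitable market with no risk premium (Assumption (P) below). Mean and variance include the randomness of the parameters, as in \cite{DNP}. With $N=m(n+1)$, Theorem~\ref{main} gives the following equivalents for the best squared Sharpe ratio:
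\[
\begin{array}{l|cc}
&\text{parameters revealed}&\text{parameters not revealed}\\ \hline
\rule{0pt}{14pt}\text{prices and factors}&I_1^{-1}(T/\pi)^{N/2}&2^{-N}I_1^{-1}(T/\pi)^{N/2}\\[3pt]
\text{prices only}&I_0^{-1}(T/\pi)^{N/2}(\log T)^{-n}&\kappa^{-1}I_0^{-1}(T/\pi)^{N/2}(\log T)^{-n}
\end{array}
\]
Here $I_0$ and $I_1$ are explicit integrals of the prior, and $\kappa\in(2^N,\infty)$ is given by a Gaussian expectation. Thus the parameters are worth a bounded multiple, while the factors are worth a multiple of order $(\log T)^n$. Moreover, one observed factor removes all $n$ logarithms.

The growth is polynomial because the frontier is governed by the prior probability that the market cannot be told apart from a fair game by time $T$. Counting such markets is a singular integration problem, of the kind studied in Watanabe's learning theory \cite{Wat}. Naito and Yamazaki \cite{NY} applied that theory to the marginal likelihood of linear dynamical systems. We prove the estimates we need directly. We also use the duality of Hansen and Jagannathan \cite{HJ} and Shepp's formula for Gaussian likelihoods \cite{She}. The limit that defines $\kappa$ is an average-exponential statistic in the sense of Andrews and Ploberger \cite{AP}. Our policies are heat-kernel martingales, related to those of Robbins and Siegmund \cite{RS}. The differential equations of \cite{PNLY} are not used.

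Section 2 sets up the model and an auxiliary problem. Section 3 solves the auxiliary problem asymptotically. Section 4 derives the efficient frontier, and Section 5 concludes.

\section{Mean-Variance Model}

The market has a bond with constant interest rate $r$ and $m\ge1$ stocks. The stocks have a known constant $m\times(m+n)$ volatility matrix $\sigma$ with $\sigma\sigma^\top>0$. Their appreciation rates are affine in a vector $y$ of $n\geq1$ factors. Let $R$ be the vector of cumulative excess returns, multiplied by $(\sigma\sigma^\top)^{-1/2}$. After a rotation of the driving Brownian motion, the model of \cite{BP,PNLY} reads
\begin{equation}\label{model}
dR=\mu\,dt+dW_1,\qquad \mu=a+Ay,\qquad dy=(d+Dy)\,dt+\Lambda_1dW_1+\Lambda_2dW_2 .
\end{equation}
Here $W_1$ and $W_2$ are independent Brownian motions of dimensions $m$ and $n$. Put $\Lambda=(\Lambda_1,\Lambda_2)$. The parameter $\theta=(a,A,d,D,\Lambda)$ is random, independent of $(W_1,W_2)$, with law $\Pi$. A matrix is called stable if its eigenvalues have negative real parts.

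\medskip
\emph{Assumption (P).} The law $\Pi$ has a continuous density $\varphi$ with compact support, and $D$ is stable on this support. Moreover, $\varphi>0$ at some point where $a=0$, $A=0$, $\Lambda_1=0$ and $D$ has real eigenvalues.
\medskip

This assumption is in force throughout. Given $\theta$, the factors start from their stationary law, independently of $(W_1,W_2)$. This law is Gaussian with mean $\bar y=-D^{-1}d$ and covariance $P$, where $DP+PD^\top+\Lambda\Lambda^\top=0$. We write $\E_\theta$ for expectation given $\theta$, and $\E=\int\E_\theta\,\Pi(d\theta)$. Set
\[
N=m(n+1),\qquad b=a+A\bar y,\qquad G=PA^\top+\Lambda_1 .
\]
Given $\theta$, the increments of $R$ have mean $b\,dt$, and their autocovariance at lag $t>0$ is $Ae^{Dt}G$.

Let $\cG$ be the filtration of $R$, that is, of the prices. Let $\cG^y$ be that of $(R,y)$. For a fixed $e\in\R^n\setminus\{0\}$, let $\cG^e$ be that of $(R,e^\top y)$. The filtrations $\cG^\theta$ and $\cG^{y,\theta}$ are obtained from $\cG$ and $\cG^y$ by adding $\theta$ at time $0$. Below, $\cH$ is any filtration between $\cG$ and $\cG^{y,\theta}$.

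\begin{definition}
A portfolio is an $\cH$-progressive $\R^m$-valued process $u$. It is \emph{admissible} if $\E\int_0^T|u|^2dt<\infty$. Its wealth is given by $e^{-rt}X(t)=x_0+\int_0^tu^\top dR$. The amounts held in the stocks are $e^{rt}(\sigma\sigma^\top)^{-1/2}u$.
\end{definition}

\begin{definition}
For $\bar x>x_0e^{rT}$, the \emph{mean-variance problem} is to minimize $\operatorname{Var}X(T)$ over admissible portfolios with $\E X(T)=\bar x$. The supremum of $(\E X(T)-x_0e^{rT})/\sqrt{\operatorname{Var}X(T)}$ over admissible portfolios with positive finite variance is denoted by $\SR_T(\cH)$.
\end{definition}

As in \cite{ZL,PNLY}, we pass to an \emph{auxiliary problem} without constraint:
\begin{equation}\label{aux}
\ell_T(\cH)=\inf\Big\{\E Y(T)^2:\ Y=1+\int_0^\cdot u^\top dR,\ u\text{ admissible}\Big\}.
\end{equation}
We call such a process $Y$ a \emph{policy}. The gains $g=\int_0^Tu^\top dR$ form a linear space, and $\min_\lambda\E(1-\lambda g)^2=\operatorname{Var}g/\E g^2$. Hence
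\begin{equation}\label{front}
\SR_T(\cH)^2=\frac1{\ell_T(\cH)}-1,\qquad
\inf_{\E X(T)=\bar x}\operatorname{Var}X(T)=\frac{(\bar x-x_0e^{rT})^2}{\SR_T(\cH)^2}.
\end{equation}

We now define the constants of the main theorem. The first is
\begin{equation}\label{I1}
I_1=\int(\det P)^{-m/2}\,\varphi(0,0,d,D,\Lambda)\,dd\,dD\,d\Lambda .
\end{equation}
Next let $p(D)=\int\varphi(0,0,d,D,(0,\Lambda_2))\,dd\,d\Lambda_2$. Suppose that $D$ has real eigenvalues $\lambda_1<\dots<\lambda_n<0$, and let $v=(v_1,\dots,v_n)$ consist of unit vectors of $\R^m$. Let $\Gamma_{ij}=-v_i^\top v_j/(\lambda_i+\lambda_j)$. On the set of such pairs $(D,v)$, define
\begin{equation}\label{I0}
\omega(dD,dv)=2^{-n}(\det\Gamma)^{-m/2}p(D)\,dD\,dv,\qquad I_0=\int d\omega .
\end{equation}
Here $dv$ is the product of surface measures (counting measures if $m=1$). Finally, let $B$ be an $m\times m$ matrix of independent Brownian motions. Let $\zeta$ be the matrix with columns $\int_0^\infty e^{\lambda_it}dB(t)\,v_i$. Then $\chi(D,v)=\tr(\zeta\Gamma^{-1}\zeta^\top)$ is chi-squared with $mn$ degrees of freedom. Put
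\begin{equation}\label{kappa}
\kappa=2^{(N+m)/2}\Big/\ \E\Big[\Big(I_0^{-1}\int e^{\chi/2}d\omega\Big)^{-1}\Big].
\end{equation}
Assumption (P) gives $I_0,I_1>0$, since a real spectrum can be made simple by a small perturbation. Finiteness of the three constants is proved below.

\section{Asymptotic Solution of the Auxiliary Problem}

The constants $c,C>0$ may change from line to line. They do not depend on $T$, on $\eps$, or on $\theta\in\operatorname{supp}\varphi$. We write $f\asymp g$ if $cg\le f\le Cg$. For matrices, $|\cdot|$ is the Frobenius norm.

\subsection{Preliminary estimates}

\begin{lemma}\label{ode}
Let $D$ range over a compact set of stable $n\times n$ matrices. Let $f$ solve the scalar differential equation of order $n$ with the same characteristic polynomial as $D$, and put $|f|_*=\max_{j<n}|f^{(j)}(0)|$. Then
\[
|f(t)|\le Ce^{-ct}|f|_*,\qquad |f|_*\asymp\|f\|_{L^2(0,\infty)}\asymp\max_{1\le j\le n}\Big|\int_0^\infty e^{-jt}f(t)\,dt\Big|.
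\]
If $\Xi\ge0$ and $\Psi=\int_0^\infty e^{Dt}\Xi e^{D^\top t}dt$, then $\Psi\ge c\,\Xi$ and $e^{Dt}\Psi e^{D^\top t}\le Ce^{-ct}\Psi$.
\end{lemma}

\begin{proof}
The companion matrices form a compact set of stable matrices, which gives the decay. Each of the three quantities is a norm on the initial data and depends continuously on $D$. For the last one, note that the Laplace transform of $f$ is a polynomial of degree less than $n$ divided by the characteristic polynomial. Compactness gives the equivalences. For the final assertion, apply these bounds to the components of $\Xi^{1/2}e^{D^\top t}x$.
\end{proof}

We shall use the following standard facts. Let $U,U'$ be adapted, jointly Gaussian scalar processes with bounded means and with covariances bounded by $Ce^{-c|t-s|}$. Let $W$ be a Brownian motion. Then, for $T\ge1$ and $p<\infty$,
\begin{equation}\label{mom}
\Big\|\int_0^T(UU'-\E UU')\,dt\Big\|_{L^p}+\Big\|\int_0^TU\,dW\Big\|_{L^p}\le C_p\sqrt T .
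\end{equation}
This follows from Wick's formula, the equivalence of moments of Gaussian polynomials \cite{Jan}, and the Burkholder--Davis--Gundy inequality. Also, for every fixed $\lambda$,
\begin{equation}\label{expmom}
\limsup_{T\to\infty}\E\exp\Big(\frac\lambda T\int_0^TU^2dt\Big)<\infty,
\end{equation}
because the covariance operator of $U$ on $L^2(0,T)$ has bounded norm and trace $O(T)$. Finally, continuous martingales started at $0$ whose terminal brackets converge in probability to a constant matrix are asymptotically normal with that covariance \cite{JS}.

Let $\Q$ be Wiener measure on $[0,T]$. Given $\theta$, the law of $R$ is Gaussian. It is absolutely continuous with respect to $\Q$, since $\int_0^T|\mu|^2dt<\infty$, and hence equivalent to $\Q$. Denote its density by $L_\theta$.

\begin{lemma}\label{dual}
Let $Y=1+\int u^\top dR$.

(a) If $Y$ is bounded, then $u$ is admissible.

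(b) Let $R$ be a Brownian motion under a probability $\Q'$, in a filtration to which $u$ is adapted. If $\cL>0$ and $\E_{\Q'}[\cL\int_0^T|u|^2dt]<\infty$, then $\E_{\Q'}[\cL Y(T)^2]\ge1/\E_{\Q'}[1/\cL]$.

(c) We have
\[
\frac1{\ell_T(\cG)}=\E_\Q\Big[\Big(\int L_\theta\,\Pi(d\theta)\Big)^{-1}\Big],\qquad
\ell_T(\cG^\theta)=\int\frac{\Pi(d\theta)}{\E_\Q[1/L_\theta]} .
\]
\end{lemma}

\begin{proof}
(a) Apply It\^o's formula to $Y^2$ and localize. If $|Y|\le k$, then up to each localizing time
$\E\int|u|^2\le k^2+\frac12\E\int|u|^2+2k^2\E\int|\mu|^2$.

(b) We may assume that $\E_{\Q'}[1/\cL]<\infty$. By Cauchy--Schwarz, $\E_{\Q'}(\int|u|^2)^{1/2}<\infty$, so $\E_{\Q'}Y(T)=1$. Apply Cauchy--Schwarz once more.

(c) The lower bounds on $\ell_T$ follow from (b). Conversely, let $\cL$ be either $\int L_\theta\,d\Pi$ or $L_\theta$. For $k\ge1$ let $\gamma_k=\E_\Q\min(1/\cL,k)$. Markov's inequality gives $\gamma_k\ge1/4$. By martingale representation, $\min(1/\cL,k)/\gamma_k$ is the terminal value of a bounded policy $Y$. It satisfies $\E_\Q[\cL Y(T)^2]\le1/\gamma_k$. Let $k\to\infty$.
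\end{proof}

\subsection{The prior mass of nearly fair markets}

The distance of a market from a fair game, as seen through $\cG$ and through $\cG^e$, will be measured by
\[
\Delta=|b|+\max_{j<n}|AD^jG|,\qquad \Delta_e=\Delta+\max_{j<n}|AD^jPe| .
\]
We first change variables from $\Lambda$ to $(G,P)$, keeping $(A,D)$ fixed. We have
\[
\Lambda_2\Lambda_2^\top=J(P):=-DP-PD^\top-(G-PA^\top)(G-PA^\top)^\top .
\]
The map $\Lambda_2\mapsto J=\Lambda_2\Lambda_2^\top$ sends Lebesgue measure to a multiple of $(\det J)^{-1/2}dJ$ on $\{J>0\}$ \cite{Mui}. For fixed $\Lambda_1$, the map $P\mapsto J$ is an affine bijection with bounded Jacobian. For fixed $P$, the map $\Lambda_1\mapsto G$ is a translation. So the image of $d\Lambda$ is at most
\begin{equation}\label{cov}
C\,(\det J(P))^{-1/2}\,1_{\{J(P)>0\}}\,dP\,dG .
\end{equation}

\begin{lemma}\label{fibre}
Fix $s\in[1/2,1)$ and $C_0$. Let $(A,D,G)$ be bounded, with $D$ in a compact set of stable matrices. If $\max_{j<n}|AD^jG|$ is sufficiently small, then
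\[
\int_{\{|P|\le C_0,\ J(P)>0\}}(\det J(P))^{-s}dP\le C .
\]
\end{lemma}

\begin{proof}
Take $P_1$ in the domain of integration, and put $D_1=D-(G-P_1A^\top)A$. The pair $(A,D_1)$ is detectable and $J(P_1)>0$. Therefore \cite{AM} the filtering equation
\[
D_1\beta+\beta D_1^\top+J(P_1)-\beta A^\top A\beta=0
\]
has a solution $\beta_1\ge0$ for which $F=D_1-\beta_1A^\top A$ is stable. Put $\hat P=P_1-\beta_1$ and $K=G-\hat PA^\top$. Then $F=D-KA$ and $D\hat P+\hat PD^\top+KK^\top=0$. Hence $0\le\hat P\le P_1$, so $K$ and $F$ are bounded.

For real $x$ let $\Phi=A(ix-D)^{-1}G$ and $H=I+A(ix-D)^{-1}K$. The equation for $\hat P$ gives $HH^*=I+\Phi+\Phi^*$. By Lemma~\ref{ode} and the smallness assumption, this is at least $I/2$. Thus
\[
|\det(ix-F)|=|\det H|\,|\det(ix-D)|\ge c\qquad\text{for all real }x .
\]
So the eigenvalues of $F$ stay away from the imaginary axis, and $F$ lies in a fixed compact set of stable matrices.

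For $P$ in the domain, put $\beta=P-\hat P$. Expanding gives $J(P)=-F\beta-\beta F^\top-\beta A^\top A\beta>0$, which implies $\beta>0$. Let
\[
\Psi=\beta^{-1},\qquad \Xi=\Psi J(P)\Psi=-F^\top\Psi-\Psi F-A^\top A .
\]
Then $dP=(\det\Psi)^{-n-1}d\Psi$ and $d\Psi\le C\,d\Xi$. We have $\Psi\ge cI$ because $\beta$ is bounded. We also have $\Psi\ge c\,\Xi$, by Lemma~\ref{ode} applied to $F^\top$. The integral is therefore at most
\[
C\int_{\Xi>0}(\det\Xi)^{-s}\det(I+\Xi)^{2s-n-1}d\Xi .
\]
This is a matrix beta integral with both parameters equal to $(n+1)/2-s$. It is finite because this number exceeds $(n-1)/2$ \cite{Mui}.
\end{proof}

Let $\mathcal D_\eta$ be the set of matrices whose eigenvalues are real, simple and at least $\eta$ apart. Let $\mathcal O_{\eta,\delta}=\{D\in\mathcal D_\eta,\ |A|+|G|\le\delta\}$.

\begin{proposition}\label{mass}
For small $\eps$,
\begin{equation}\label{mass1}
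\Pi(\Delta\le\eps)\le C\eps^N\log^n(1/\eps),\qquad \Pi(\Delta_e\le\eps)\le C\eps^N .
\end{equation}
Moreover, for all $\eta,\delta>0$ and with $C$ independent of them,
\begin{equation}\label{mass2}
\limsup_{\eps\to0}\frac{\Pi(\{\Delta\le\eps\}\setminus\mathcal O_{\eta,\delta})}{\eps^N\log^n(1/\eps)}\le C\eta .
\end{equation}
\end{proposition}

\begin{proof}
Integration over $a$ and $d$ contributes a factor $C\eps^m$. It remains to treat $(A,D,G,P)$ with the weight \eqref{cov}. Let $H=G$ in the case of $\Delta$, and $H=(G,Pe)$ in the case of $\Delta_e$. Then $|AD^jH|\le C\eps$ for $j<n$. Put
\[
\mathcal W=\eps^2I+\sum_{j<n}D^jHH^\top(D^j)^\top .
\]
Clearly $HH^\top\le\mathcal W$ and $A\mathcal WA^\top\le C\eps^2I$. The Cayley--Hamilton theorem gives $D\mathcal WD^\top\le C\mathcal W$.

Diagonalize $\mathcal W$ by an orthogonal matrix $U_0$. Round the square roots of its eigenvalues up to powers of two, obtaining $C\ge\rho_1\ge\dots\ge\rho_n\ge\eps$. With $\rho=\operatorname{diag}(\rho_i)$ and $U=U_0$, we get
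\begin{equation}\label{box}
|AU\rho|\le C\eps,\qquad|\rho^{-1}U^\top DU\rho|\le C,\qquad|\rho^{-1}U^\top H|\le C .
\end{equation}
Let $\Theta$ be skew-symmetric with $|\Theta_{ij}|\le c\rho_j/\rho_i$ for $i<j$. Then $\rho^{-1}\Theta\rho$ is bounded, and hence so is $\rho^{-1}e^{\pm\Theta}\rho$. Thus \eqref{box} holds for $U=U_0e^\Theta$, with a larger $C$. It follows that \eqref{box} holds on a subset of $O(n)$ of Haar measure at least $c\varpi_\rho$, where $\varpi_\rho=\prod_{i<j}\rho_j/\rho_i$.

Let $\mathcal B_\rho$ be the box of triples defined by
\[
|A_{li}|\le C\eps/\rho_i,\qquad|D_{ij}|\le C\min(1,\rho_i/\rho_j),\qquad|G_{il}|\le C\rho_i .
\]
Its volume is a constant times $\eps^{mn}\varpi_\rho$. We have shown that the indicator of the set to be measured is at most
\begin{equation}\label{avg}
C\sum_\rho\varpi_\rho^{-1}\int_{O(n)}1\{(AU,U^\top DU,U^\top G)\in\mathcal B_\rho\}\,dU .
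\end{equation}
Integrate first over $P$, using Lemma~\ref{fibre} with $s=1/2$, and then over $(A,D,G)$. Conjugation by $U$ preserves volume, so each $\rho$ contributes at most $C\eps^{mn}$. There are $O(\log^n(1/\eps))$ sequences $\rho$. This proves the first bound in \eqref{mass1}.

For $\Delta_e$, the last inequality in \eqref{box} lets us insert the condition $|U_n^\top Pe|\le C\rho_n$ into \eqref{avg}, where $U_n$ is the last column of $U$. This confines $P$ to a slab of volume $O(\rho_n)$. By H\"older's inequality and Lemma~\ref{fibre} with $s=3/4$, the integral over $P$ is at most $C\rho_n^{1/3}$. Since $\sum_\rho\rho_n^{1/3}\le C\sum_{l\ge1}l^{n-1}2^{-l/3}<\infty$, the second bound follows.

To prove \eqref{mass2}, fix a large $k$. All but $O_k(\log^{n-1}(1/\eps))$ sequences have the property that $\rho_1$, all ratios $\rho_{i+1}/\rho_i$, and $\eps/\rho_n$ are at most $1/k$. On the corresponding boxes, $A$, $G$ and the part of $D$ below the diagonal are $O(1/k)$. Suppose that the diagonal entries of $D$ are at least $2\eta$ apart. If $k$ is large in terms of $\eta$ and $\delta$, then exactly one eigenvalue lies within $\eta/2$ of each diagonal entry. That eigenvalue must be real, and the triple lies in $\mathcal O_{\eta,\delta}$. The remaining part of the box has relative volume $O(\eta)$. Since $\mathcal O_{\eta,\delta}$ is invariant under $O(n)$, \eqref{avg} gives \eqref{mass2}.
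\end{proof}

We can now identify the limit of the rescaled prior. In the Hilbert space $\mathbb H=\R^m\times L^2((0,\infty);\R^{m\times m})$, put
\[
h_T(\theta)=\sqrt T\,\big(b,\ t\mapsto Ae^{Dt}G\big),\qquad q_T=T^{-N/2}(\log T)^n .
\]
By Lemma~\ref{ode}, $\|h_T\|\asymp\sqrt T\Delta$. Let $\nu_T$ be the image of $\Pi/q_T$ under $h_T$. By \eqref{mass1}, for large $T$,
\begin{equation}\label{growth}
\nu_T(\|h\|\le k)\le Ck^N\qquad(k\ge1).
\end{equation}
Let $\nu$ be the image of $2^{-n}p(D)\,dD\,dv\,d\alpha\,dw$ under the map
\[
(D,v,\alpha,w)\mapsto\Big(\alpha,\ t\mapsto\sum_iw_iv_i^\top e^{\lambda_it}\Big).
\]
Here $\alpha,w_1,\dots,w_n\in\R^m$, and $(D,v)$ is as in \eqref{I0}.

\begin{proposition}\label{limit}
We have $\int f\,d\nu_T\to\int f\,d\nu$ for every bounded continuous $f$ on $\mathbb H$ with bounded support. Moreover, $\int e^{-\|h\|^2}d\nu=\pi^{N/2}I_0<\infty$.
\end{proposition}

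\begin{proof}
Assume $f\ge0$ and put $\eps=T^{-1/2}$. By \eqref{mass2}, restricting $\Pi$ to $\mathcal O_{\eta,\delta}$ changes $\int f\,d\nu_T$ by at most $C_f\eta+o(1)$.

For $|A|\le\delta$, the map $\Lambda_1\mapsto G$ has derivative $I+O(\delta)$ on bounded sets, and $a\mapsto b$ is a translation. On $\mathcal O_{\eta,\delta}$ we have $\Lambda_1=O(\delta)$ and $a=b+O(\delta)$. By uniform continuity of $\varphi$, the density of $(b,A,D,G)$ on this set differs from $p(D)$ by an amount that tends to $0$ uniformly as $\delta,|b|\to0$.

Fix $D\in\mathcal D_\eta$ in the projection of $\operatorname{supp}\varphi$, and pass to a basis of unit eigenvectors. This change of basis preserves $dA\,dG$. It and its inverse are bounded in terms of $\eta$. In the new basis $Ae^{Dt}G=\sum_iA_iG_i^\top e^{\lambda_it}$, with $A_i,G_i\in\R^m$. Substitute $b=\eps\alpha$, $G_i=g_iv_i$ with $g_i>0$, and $A_i=\eps w_i/g_i$. Then
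\[
db\,dA\,dG=\eps^N\,d\alpha\,dw\,dv\prod_i\frac{dg_i}{g_i}.
\]
The value of $f$ does not depend on the $g_i$. It vanishes unless $(\alpha,w)$ lies in a bounded set that depends only on $f$ and $\eta$.

The constraint $|A|+|G|\le\delta$ lies between two constraints of the form $\eps|w_i|/\delta'\le g_i\le\delta'$ for all $i$, where $\delta'$ depends only on $\eta$ and $\delta$. Each integral in $g_i$ is thus asymptotic to $\log(1/\eps)=\frac12\log T$. After division by $\log T$, it is dominated by a multiple of $1+|\log|w_i||$. Now let $T\to\infty$, then $\delta\to0$, and then $\eta\to0$. This proves the convergence.

The bound \eqref{growth} passes to $\nu$, so $\int e^{-\|h\|^2}d\nu<\infty$. Since $\|h\|^2=|\alpha|^2+\sum_{i,j}\Gamma_{ij}w_i^\top w_j$, Gaussian integration gives the value $\pi^{N/2}I_0$.
\end{proof}

\subsection{Explicit policies}

Let $Z$ be a continuous $\cH$-adapted vector of signals. Let $t_0<T$, and let $\Sigma$ be a positive definite $\cH_{t_0}$-measurable matrix. For $t\ge t_0$ put
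\[
M(t)=\int_{t_0}^tdR\,Z^\top,\qquad V(t)=\int_{t_0}^tZZ^\top ds .
\]
Let $\tau$ be the first time at which $\Sigma^{-1}V$ has an eigenvalue equal to $3/4$, or $T$ if this is earlier. Define $Y=1$ on $[0,t_0]$. On $[t_0,\tau]$ define
\begin{equation}\label{Y}
Y=\det(I-\Sigma^{-1}V)^{-m/2}\exp\Big\{-\tfrac12\tr\big[M(\Sigma-V)^{-1}M^\top\big]\Big\},
\end{equation}
and keep $Y$ constant after $\tau$.

Up to a constant, $Y$ is the product, over the rows of $M$, of the Gaussian density with covariance $\Sigma-V$. Each row has bracket $V$, and distinct rows have zero covariation. By the heat equation, the $dt$ terms in It\^o's formula cancel. Hence
\begin{equation}\label{dY}
dY=-Y\,\big[M(\Sigma-V)^{-1}Z\big]^\top dR\qquad\text{on }[t_0,\tau].
\end{equation}
Since $\Sigma/4\le\Sigma-V\le\Sigma$, on this interval we also have
\begin{equation}\label{Ybd}
\exp\{-2\tr M\Sigma^{-1}M^\top\}\le Y\le C\exp\{-\tfrac12\tr M\Sigma^{-1}M^\top\}.
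\end{equation}
By Lemma~\ref{dual}(a), $Y$ is an admissible policy. We use three instances.

\begin{itemize}
\item \emph{Prices only: $Y^0$.} Take $t_0=0$ and $Z=(1,z_1,\dots,z_n)$, where $z_j(t)=\int_0^te^{-j(t-s)}dR(s)$. Take $\Sigma=k_0TI$ with $k_0=2(mn+1)$.
\item \emph{One factor: $Y^e$.} Append to this $Z$ the signals $\int_0^te^{-j(t-s)}e^\top y(s)\,ds$ for $1\le j\le n$. Choose $k_0$ large in terms of $e$ and $\operatorname{supp}\varphi$.
\item \emph{All factors: $Y^y$.} Take $Z=(1,y)$, $t_0=\sqrt T$ and $\Sigma=2\sqrt T\int_0^{\sqrt T}ZZ^\top dt$. This matrix is almost surely positive definite, since $\Lambda$ almost surely has full rank.
\end{itemize}

\begin{proposition}\label{policy}
For every $p<\infty$ and $T\ge1$,
\[
\E_\theta Y^0(T)^2\le C_p(1+\sqrt T\Delta)^{-p},\qquad\E_\theta Y^e(T)^2\le C_p(1+\sqrt T\Delta_e)^{-p}.
\]
Consequently $\E Y^0(T)^2\le Cq_T$ and $\E Y^e(T)^2\le CT^{-N/2}$ for large $T$.
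\end{proposition}

\begin{proof}
Consider $Y^0$. The first column of $\E_\theta M(T)/T$ is $b$. For $t>s$, the covariance of $y(t)$ with $dR(s)$ is $e^{D(t-s)}G\,ds$. So the block belonging to $z_j$ is
\[
A(j-D)^{-1}G+O(|b|)+O(1/T).
\]
Lemma~\ref{ode} gives $|\E_\theta M(T)|\ge cT\Delta-C$. By \eqref{mom}, $M(T)-\E_\theta M(T)$ has $L^p$ norm $O(\sqrt T)$. Now \eqref{Ybd} and Markov's inequality give the required bound on the event $\{\tau=T\}$.

If $\tau<T$, then $\tr V(\tau)\ge3k_0T/4$, and hence $\sum_j\int_0^\tau|z_j|^2dt\ge mnT$. By It\^o's formula,
\[
2\sum_j\int_0^\tau z_j^\top dR=\sum_j\Big(|z_j(\tau)|^2+2j\int_0^\tau|z_j|^2dt\Big)-mn\tau\ge mnT .
\]
The left side is twice a sum of entries of $M(\tau)$. Therefore $|M(\tau)|\ge cT$ and $Y^0(T)\le Ce^{-cT}$. This suffices, because $\Delta$ is bounded.

For $Y^e$, the additional columns of $\E_\theta M(T)/T$ are $A(j-D)^{-1}Pe+O(|b|)+O(1/T)$. Thus $|\E_\theta M(T)|\ge cT\Delta_e-C$. If $k_0$ is large, \eqref{mom} shows that $\{\tau<T\}$ has probability $O(T^{-p})$ for every $p$. The same argument then applies.

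The last assertion follows from \eqref{mass1} by summing over dyadic shells, with $p>N$.
\end{proof}

\subsection{The value with observed factors}

\begin{theorem}\label{obs}
We have $I_1<\infty$, and as $T\to\infty$,
\[
\ell_T(\cG^y)\sim\E Y^y(T)^2\sim2^NI_1(\pi/T)^{N/2},\qquad\ell_T(\cG^{y,\theta})\sim I_1(\pi/T)^{N/2}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{ode} gives $P\ge c\Lambda\Lambda^\top$. On $n\times(n+m)$ matrices, $\det(\Lambda\Lambda^\top)^{-s}$ is locally integrable for $s<(m+1)/2$ \cite{Mui}. So $(\det P)^{-m/2}$ is integrable over the projection of $\operatorname{supp}\varphi$. In particular $I_1<\infty$.

\emph{Upper bounds.} Put $\tilde Z=(1,P^{-1/2}(y-\bar y))$. Define the $m\times(n+1)$ matrix $h$ by $\mu=T^{-1/2}h\tilde Z$. For fixed $(d,D,\Lambda)$,
\begin{equation}\label{jac}
da\,dA=T^{-N/2}(\det P)^{-m/2}dh .
\end{equation}
We have $\E_\theta\tilde Z\tilde Z^\top=I$. The last assertion of Lemma~\ref{ode} gives $|P^{-1/2}e^{Dt}P^{1/2}|\le Ce^{-ct}$. So \eqref{mom} and \eqref{expmom} apply to $\tilde Z$ uniformly in $\theta$, even when $P$ is nearly singular.

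The process $Y^y$ does not change when $Z$ undergoes an invertible linear transformation. We may therefore compute it with $\tilde Z$. Then $\Sigma/(2T)-I$ and $V(T)/T-I$ have $L^p$ norms $O(T^{-1/4})$. Outside an event of probability $O(T^{-p})$, for every $p$, both have norm at most $1/10$, and then $\tau=T$. Furthermore,
\[
T^{-1/2}M(T)=hV(T)/T+T^{-1/2}\int_{t_0}^TdW_1\tilde Z^\top .
\]
The last term has bounded moments. It converges in law to a matrix $\xi$ of independent standard normal variables. Since $|h|\le C\sqrt T$, \eqref{Ybd} gives $\E_\theta Y^y(T)^2\le C_p(1+|h|)^{-p}$. For fixed $(h,d,D,\Lambda)$, \eqref{Y} gives
\[
\E_\theta Y^y(T)^2\to2^N\E e^{-|h+\xi|^2}.
\]
The integral of this limit over $h$ is $2^N\pi^{N/2}$. By \eqref{jac} and dominated convergence, $T^{N/2}\E Y^y(T)^2\to2^N\pi^{N/2}I_1$.

If $\theta$ is revealed, use $Y^y$ when $|h|>k$. When $|h|\le k$, use the stochastic exponential $Y=\mathcal E(-\int\mu^\top dR)$. For this policy,
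\[
Y^2=\mathcal E\Big(-2\int\mu^\top dW_1\Big)\exp\Big(-\int|\mu|^2dt\Big).
\]
The drift of $Y^2$ is $-|\mu|^2Y^2$. Hence $\E_\theta Y(T)^2\le1$ and $\E_\theta\int|\mu Y|^2dt\le1$, so $Y$ is admissible. By \eqref{expmom}, for large $T$ the first factor has mean one and is bounded in $L^2$. Also $\int_0^T|\mu|^2dt\to|h|^2$ in probability. Thus $\E_\theta Y(T)^2\to e^{-|h|^2}$. Letting $T\to\infty$ and then $k\to\infty$ gives $\limsup T^{N/2}\ell_T(\cG^{y,\theta})\le\pi^{N/2}I_1$.

\emph{Lower bounds.} Replace $(d,D)$ by $d'=d-\Lambda_1a$ and $D'=D-\Lambda_1A$. This change has Jacobian one. Put $\psi=(d',D',\Lambda)$. The factor equation becomes
\[
dy=(d'+D'y)\,dt+\Lambda_1dR+\Lambda_2dW_2,
\]
in which $(a,A)$ no longer appears. Fix $\psi$ with $\varphi(0,0,\psi)>0$ and $\Lambda_2$ invertible. Let $\Q_\psi$ be the law of $(R,y)$ for the parameter $(0,0,\psi)$. Define $P$, $\tilde Z$ and $h$ using this parameter, so that \eqref{jac} holds with $\psi$ fixed.

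For $|h|\le k$ and large $T$, Girsanov's theorem gives the density of the law of $(R,y)$ with respect to $\Q_\psi$:
\[
L_h=\varrho_h(y(0))\exp\Big(\int_0^T\mu^\top dR-\frac12\int_0^T|\mu|^2dt\Big).
\]
Here $\varrho_h$ is a ratio of two nondegenerate Gaussian densities whose parameters differ by $o(1)$. Under $\Q_\psi$, the process $(L_h)_{|h|\le k}$ converges in law, in the uniform norm, to $\exp(\langle h,\xi\rangle-|h|^2/2)$. By \eqref{expmom} and H\"older's inequality, $\E_{\Q_\psi}L_h^{-2}$ is bounded for large $T$.

Let $\cL^k_\psi=\int_{|h|\le k}\varphi(\theta)L_h\,dh$. By Jensen's inequality, $1/\cL^k_\psi$ is bounded in $L^2(\Q_\psi)$, so its mean converges. Therefore
\[
\lim_{k\to\infty}\lim_{T\to\infty}\E_{\Q_\psi}\frac1{\cL^k_\psi}
=\frac{\E e^{-|\xi|^2/2}}{(2\pi)^{N/2}\varphi(0,0,\psi)}=\frac1{2^N\pi^{N/2}\varphi(0,0,\psi)} .
\]
Take any $\cG^y$-policy and condition on $\psi$. For almost every such $\psi$, Lemma~\ref{dual}(b) applies with $\Q'=\Q_\psi$. The contribution of $\psi$ to $T^{N/2}\E Y(T)^2$ is thus at least $(\det P)^{-m/2}/\E_{\Q_\psi}[1/\cL^k_\psi]$, whatever the policy. Fatou's lemma gives $\liminf T^{N/2}\ell_T(\cG^y)\ge2^N\pi^{N/2}I_1$.

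For a $\cG^{y,\theta}$-policy, Lemma~\ref{dual}(b) gives $\E_\theta Y(T)^2\ge1/\E_{\Q_\psi}[1/L_h]$. The right side tends to $e^{-|h|^2}$. Fatou's lemma now gives $\liminf T^{N/2}\ell_T(\cG^{y,\theta})\ge\pi^{N/2}I_1$.
\end{proof}

\subsection{The value with hidden factors}

\begin{theorem}\label{hid}
We have $2^N<\kappa<\infty$, and as $T\to\infty$,
\[
\ell_T(\cG^\theta)\sim\pi^{N/2}I_0\,q_T,\qquad\ell_T(\cG)\sim\kappa\,\pi^{N/2}I_0\,q_T .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the local likelihood.} The law of $R$ depends on $\theta$ only through $h=h_T(\theta)=(\alpha,\gamma)$, so we write $L_h$ for $L_\theta$. Fix $k$ and suppose that $\|h\|\le2k$. By Lemma~\ref{ode}, such $h$ lie in a compact subset $\mathbb K$ of $\mathbb H$, independent of $T$, on which $|\gamma(t)|\le C_ke^{-ct}$.

The covariance operator of $dR$ on $L^2(0,T)$ is $I+\mathcal K$. The operator $\mathcal K$ is symmetric, with kernel $T^{-1/2}\gamma(t-s)$ for $t>s$. Let $\varkappa_i$ be its eigenvalues. Let $b_i$ and $x_i$ be the coordinates of the mean and of $dR$ in an orthonormal eigenbasis. Then
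\[
\max_i|\varkappa_i|=O(T^{-1/2}),\qquad\sum_i\varkappa_i^2=2\|\gamma\|^2+O(1/T),\qquad\sum_ib_i^2=|\alpha|^2 .
\]
Under $\Q$ the $x_i$ are independent standard normal variables, and \cite{She}
\[
\log L_h=\sum_i\Big[\frac{x_i^2}2-\frac{(x_i-b_i)^2}{2(1+\varkappa_i)}-\frac12\log(1+\varkappa_i)\Big].
\]
Expanding in $\varkappa_i$ gives, uniformly for the $h$ under consideration,
\begin{equation}\label{lan}
\log L_h=\xi_T(h)-\tfrac12\|h\|^2+o(1)\quad\text{in }L^2(\Q),
\end{equation}
where
\[
\xi_T(h)=\sum_i\big[b_ix_i+\tfrac12\varkappa_i(x_i^2-1)\big]
=T^{-1/2}\int_0^T\Big(\alpha+\int_0^t\gamma(t-s)\,dR(s)\Big)^\top dR(t).
\]
The series also show that any fixed exponential moment of $\pm\log L_h$ or $\pm\xi_T(h)$ is uniformly bounded for large $T$.

The map $\xi_T$ is linear, and $\E_\Q\xi_T(h)^2\le\|h\|^2$. By \eqref{mom} and the martingale central limit theorem, its finite-dimensional laws converge to those of the isonormal process $\xi$ on $\mathbb H$. It follows that $\E_\Q[1/L_h]-e^{\|h\|^2}\to0$, uniformly for $\|h\|\le2k$.

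\emph{Step 2: parameters revealed.} By Lemma~\ref{dual}(c),
\[
\ell_T(\cG^\theta)/q_T=\int\frac{\nu_T(dh)}{\E_\Q[1/L_h]} .
\]
By Lemma~\ref{dual}(b) and Proposition~\ref{policy}, the integrand is at most $\E_\theta Y^0(T)^2\le C_p(1+\|h\|)^{-p}$. By \eqref{growth}, the region $\|h\|>k$ contributes $O(1/k)$. Step 1 and Proposition~\ref{limit} now give the limit $\int e^{-\|h\|^2}d\nu=\pi^{N/2}I_0$.

\emph{Step 3: parameters not revealed.} Put $\cL_T=\int L_h\,d\nu_T$. Lemma~\ref{dual}(c) gives $q_T/\ell_T(\cG)=\E_\Q[1/\cL_T]$. Let $f_k(h)=\min\{1,(2-\|h\|/k)^+\}$, and define
\[
\cL_T^k=\int f_kL_h\,d\nu_T,\qquad\cL^k=\int f_k\,e^{\xi(h)-\|h\|^2/2}d\nu .
\]
By Step 1, replacing $L_h$ by $e^{\xi_T(h)-\|h\|^2/2}$ changes $\cL_T^k$ by $o(1)$ in $L^1(\Q)$. For large $T$, the new integrands are equicontinuous as maps from $\mathbb K$ to $L^1(\Q)$. Using a fine continuous partition of unity, we can thus approximate the integral in $L^1(\Q)$ by a finite sum, uniformly in large $T$. The weights of this sum converge by Proposition~\ref{limit}. Hence $\cL_T^k\to\cL^k$ in law.

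To control the rest, use Proposition~\ref{policy} and \eqref{growth}:
\[
\E_\Q\big[(\cL_T-\cL_T^k)\,Y^0(T)^2\big]\le C_p\int_{\|h\|>k}(1+\|h\|)^{-p}d\nu_T\le C/k .
\]
For the policy $Y^0$ we have $\E_\Q|M(\tau)|^2=m\,\E_\Q\tr V(\tau)\le CT$. By \eqref{Ybd}, the variables $1/Y^0(T)$ are therefore tight under $\Q$. So $\cL_T-\cL_T^k\to0$ in probability as $k\to\infty$, uniformly in large $T$, and the family $\cL_T$ is tight. It follows that $\cL^\infty=\lim_k\cL^k$ is almost surely finite and that $\cL_T\to\cL^\infty$ in law.

Since $\int f_1d\nu>0$, Jensen's inequality and Step 1 show that $1/\cL_T\le1/\cL_T^1$ is bounded in $L^2(\Q)$. Consequently $q_T/\ell_T(\cG)\to\E[1/\cL^\infty]\in(0,\infty)$.

\emph{Step 4: the constant.} Write $\xi(\alpha,\gamma)=\alpha^\top\xi_0+\int_0^\infty\tr(\gamma^\top dB)$, with $\xi_0$ standard normal and independent of $B$. Integrating over $\alpha$ and $w$ gives
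\[
\cL^\infty=(2\pi)^{N/2}e^{|\xi_0|^2/2}\int e^{\chi/2}d\omega .
\]
Since $\E e^{-|\xi_0|^2/2}=2^{-m/2}$, we obtain $\E[1/\cL^\infty]=1/(\kappa\pi^{N/2}I_0)$. In particular $\kappa<\infty$.

By Jensen's inequality, the expectation in \eqref{kappa} is at most $\E e^{-\chi/2}=2^{-mn/2}$. Equality would force $\chi$ to be $\omega$-almost everywhere constant, almost surely. But $\chi(D,v)$ is the squared norm of the projection of $\xi$ on a subspace that determines the spectrum of $D$. So matrices with different spectra give almost surely different values of $\chi$. Since $\omega$ has a density, the inequality is strict. Hence $\kappa>2^{(N+m+mn)/2}=2^N$.
\end{proof}

\section{Efficient Frontier}

We return to the mean-variance problem. By \eqref{front}, its frontier is determined by $\SR_T$.

\begin{theorem}\label{main}
Consider the market \eqref{model} with stationary factors, under Assumption (P). Let $m,n\ge1$ be fixed and $N=m(n+1)$. The constants $I_1$, $I_0$ and $\kappa$ of \eqref{I1}--\eqref{kappa} are positive and finite, and $\kappa>2^N$. As $T\to\infty$, the following hold.

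(i) With prices and factors observed,
\[
\SR_T(\cG^{y,\theta})^2\sim\frac{(T/\pi)^{N/2}}{I_1},\qquad\SR_T(\cG^y)^2\sim\frac{(T/\pi)^{N/2}}{2^NI_1}.
\]

(ii) With prices only,
\[
\SR_T(\cG^\theta)^2\sim\frac{(T/\pi)^{N/2}}{I_0(\log T)^n},\qquad\SR_T(\cG)^2\sim\frac{(T/\pi)^{N/2}}{\kappa I_0(\log T)^n}.
\]

(iii) For every fixed $e\ne0$ and every filtration $\cH$ between $\cG^e$ and $\cG^{y,\theta}$, we have $\SR_T(\cH)^2\asymp T^{N/2}$.

(iv) For $\lambda>0$ and $Y$ given by \eqref{Y}, consider the portfolio
\begin{equation}\label{feedback}
u(t)=\big(x_0+\lambda-e^{-rt}X(t)\big)\,M(t)\,(\Sigma-V(t))^{-1}Z(t)\,1_{\{t_0<t\le\tau\}} .
\end{equation}
For $Y=Y^y$, its Sharpe ratio is asymptotic to $\SR_T(\cG^y)$. For $Y=Y^0$, it is at least $c\,\SR_T(\cG)$. Neither portfolio depends on the prior. The choice $\lambda=(\bar xe^{-rT}-x_0)/(1-\E Y(T))$ gives $\E X(T)=\bar x$.
\end{theorem}

\begin{proof}
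Parts (i) and (ii) follow from \eqref{front} and Theorems~\ref{obs} and~\ref{hid}. For (iii), note that
\[
\ell_T(\cG^{y,\theta})\le\ell_T(\cH)\le\E Y^e(T)^2 .
\]
The left side is at least $cT^{-N/2}$ by Theorem~\ref{obs}. The right side is at most $CT^{-N/2}$ by Proposition~\ref{policy}.

For (iv), \eqref{dY} shows that the portfolio \eqref{feedback} has discounted wealth $x_0+\lambda(1-Y)$. Its Sharpe ratio is $(1-\E Y(T))/\sqrt{\operatorname{Var}Y(T)}$. Since $\E Y(T)^2\to0$, its square is at least $(1-o(1))/\E Y(T)^2$. Now apply Theorem~\ref{obs} to $Y^y$, and Proposition~\ref{policy} together with (ii) to $Y^0$.
\end{proof}

\begin{remark}
For one stock and one factor,
\[
I_0=\int\sqrt{2|D|}\,p(D)\,dD,\qquad
I_1=\int\frac{\sqrt{2|D|}}{|\Lambda|}\,\varphi(0,0,d,D,\Lambda)\,dd\,dD\,d\Lambda .
\]
If the parameters are not revealed, the best squared Sharpe ratio is asymptotic to $T/(4\pi I_1)$ when the factor is observed. It is asymptotic to $T/(\kappa\pi I_0\log T)$, with $\kappa>4$, when the factor is hidden. The logarithm appears because a hidden factor is useless when either its loading $A$ or its imprint $G$ on returns is small. Every dyadic way of splitting a small product $AG$ carries about the same prior mass.
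\end{remark}

\section{Concluding Remarks}

We have found the exact long-horizon frontier of the Gaussian factor model with unknown parameters, both with observed and with hidden factors. Under Assumption (P), ignorance of the parameters costs a constant multiple of the variance. Ignorance of all the factors costs a multiple of order $(\log T)^n$, and one observed factor removes this unbounded loss.

The results concern ex ante mean and variance, with $m$ and $n$ fixed. They do not cover priors that exclude nearly fair markets, or factor dynamics that come arbitrarily close to instability. When only some of the factors are observed, we have determined the order of the frontier but not its constant.

\begin{thebibliography}{99}\small
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}, Prentice Hall, 1990.
\bibitem{AP} D.~W.~K. Andrews and W. Ploberger, Optimal tests when a nuisance parameter is present only under the alternative, \emph{Econometrica} 62 (1994), 1383--1414.
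\bibitem{BM} N. B\"auerle and A. MacKay, Mean-variance optimization in ambiguous financial markets with learning, arXiv:2606.11318.
\bibitem{BP} T.~R. Bielecki and S.~R. Pliska, Risk-sensitive dynamic asset management, \emph{Appl. Math. Optim.} 39 (1999), 337--360.
\bibitem{DNP} C. De Franco, J. Nicolle and H. Pham, Bayesian learning for the Markowitz portfolio selection problem, arXiv:1811.06893.
\bibitem{EL} D.~J. Eccles and R. Lee, Portfolio optimization with interacting fast and slow latent drift factors, arXiv:2607.01705.
\bibitem{HJ} L.~P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, \emph{J. Polit. Econ.} 99 (1991), 225--262.
\bibitem{JS} J. Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{LZ} A.~E.~B. Lim and X.~Y. Zhou, Mean-variance portfolio selection with random parameters in a complete market, \emph{Math. Oper. Res.} 27 (2002), 101--120.
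\bibitem{Mar} H. Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952), 77--91.
\bibitem{Mui} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{NY} T. Naito and K. Yamazaki, Asymptotic marginal likelihood on linear dynamical systems, \emph{IEICE Trans. Inf. Syst.} E97-D (2014), 884--892.
\bibitem{PNLY} W.-K. Pang, Y.-H. Ni, X. Li and K.-F.~C. Yiu, Continuous-time mean-variance portfolio selection with stochastic parameters, arXiv:1302.6669.
\bibitem{PZ} T. Pohlschmidt and S. Zhu, Ex ante and scenario-conditional value of information in dynamic portfolio choice, arXiv:2610.14821.
\bibitem{RS} H. Robbins and D. Siegmund, Boundary crossing probabilities for the Wiener process and sample sums, \emph{Ann. Math. Statist.} 41 (1970), 1410--1429.
\bibitem{She} L.~A. Shepp, Radon--Nikodym derivatives of Gaussian measures, \emph{Ann. Math. Statist.} 37 (1966), 321--354.
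\bibitem{Wat} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{Xia} Y. Xia, Learning about predictability: the effects of parameter uncertainty on dynamic asset allocation, \emph{J. Finance} 56 (2001), 205--246.
\bibitem{XXZ} J. Xiong, Z.~Q. Xu and J. Zheng, Mean-variance portfolio selection under partial information with drift uncertainty, arXiv:1901.03030.
\bibitem{XZ} J. Xiong and X.~Y. Zhou, Mean-variance portfolio selection under partial information, \emph{SIAM J. Control Optim.} 46 (2007), 156--175.
\bibitem{ZL} X.~Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000), 19--33.
\end{thebibliography}

\end{document}
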